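\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Crit}{\operatorname{Crit}}

\title{Unconditional Finiteness of the Number of Critical Fits \\ of Semialgebraic Logistic, Softmax and Poisson Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a logistic, softmax or Poisson regression whose predictor, penalty and constraints are semialgebraic in the parameters, for example a ReLU network with the cross-entropy loss. We prove that, for every data set, its critical points produce only finitely many vectors of fitted values on the sample. The same theorem contains the recent finiteness theorem for Gaussian mixtures, and shows that a Gaussian pair energy on a sphere has finitely many critical configurations up to orthogonal transformations. For the probit link, the conclusion holds even if the predictor contains exponentials. Among natural exponential families with canonical link and a polynomial variance function of degree at most three, it fails exactly for the normal, gamma and inverse Gaussian families.
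\end{abstract}

\section{Introduction}

Models for labels and counts are usually fitted by searching for a critical point of an objective
\begin{align}
f(\bm{x})=\Psi(\bm{g}(\bm{x}))+h(\bm{x}),
\qquad \bm{x}\in\Theta\subseteq\R^d,
\label{eq:objective}
\end{align}
where $\bm{g}(\bm{x})\in\R^N$ lists the values of the predictor on the sample, $h$ is a penalty, and $\Psi$ is a negative log-likelihood. The Poisson, logistic and softmax losses $\Psi(\bm u)$ are, respectively,
\begin{align}
\sum_i \bigl(e^{u_i}-y_iu_i\bigr),
\qquad
\sum_i \bigl(\log(1+e^{u_i})-y_iu_i\bigr),
\qquad
\sum_i \Bigl(\log\sum_{c}e^{u_{ic}}-\sum_c y_{ic}u_{ic}\Bigr).
\label{eq:losses}
\end{align}
In each case $\nabla\Psi(\bm{g}(\bm{x}))+\bm y$ is the vector of fitted means, which we call the \emph{fit}.

If $\bm g$ is linear and $h$ and $\Theta$ are convex, all minimizers have the same fit; see \citet{Tibshirani2013} for the lasso. Low-rank models, embeddings and neural networks are not convex, and their symmetries often make the critical set infinite. One can still ask whether the critical points give finitely many fits. For the squared loss the answer is no: the rank-one problem of minimizing $\|\bm I_2-\bm a\bm b^\top\|_F^2$ has the optimal fit $\bm v\bm v^\top$ for every unit vector $\bm v$. Accordingly, general finiteness theorems for nonconvex models assume generic data or a generic perturbation of the objective \citep{Sontag1996,Catanese2006,Drusvyatskiy2016}. Such theorems do not settle the question for a given vector of labels or counts, since all these vectors together form a null set.

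Results without a genericity assumption were obtained recently for mixture densities. \citet{Wang2026} used the functional-transcendence theorem of \citet{Ax1971} to show that a homoscedastic Gaussian mixture has finitely many critical points. \citet{Okuno2026} and \citet{AmendolaRodriguez2026} removed homoscedasticity. The latter authors also treated mixtures $\sum_i a_ie^{g_i}$ with polynomial exponents, under compactness and finite-fiber hypotheses. All three proofs need the critical equations to determine the exponents $g_i$ algebraically from the exponentials $e^{g_i}$, as the ridgeline formula of \citet{Ray2005} does for Gaussians. Regression models lack this property. For a low-rank predictor $\bm A\bm B^\top$ with residual matrix $\bm E$, the critical equations $\bm E\bm B=\bm 0$ and $\bm E^\top\bm A=\bm 0$ do not even fix the scale of $\bm A\bm B^\top$.

\subsection{Main results}

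We show that convexity of the loss can replace the ridgeline formula, whatever the semialgebraic model.

Let $\Psi$ be defined on an open set $U\subseteq\R^N$. A \emph{model} consists of a set $\Theta$, maps $\bm g:\Theta\to U$ and $h:\Theta\to\R$, and a finite partition of $\Theta$ into $C^1$ submanifolds of $\R^d$, called strata, on each of which $\bm g$ and $h$ are $C^1$. The model is \emph{semialgebraic} if the strata and the graphs of $\bm g$ and $h$ are semialgebraic, that is, finite Boolean combinations of polynomial inequalities. It is \emph{$\R_{\exp}$-definable} if these sets are definable in the real field with exponentiation. Any semialgebraic or $\R_{\exp}$-definable triple $(\Theta,\bm g,h)$ has such a partition \citep[Chapter~7]{vandenDries1998}. Put
\[
\Crit(f)=\{\bm x\in\Theta:\ \bm x\text{ is a critical point of the restriction of $f$ to the stratum containing }\bm x\}.
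\]
This set contains every local minimizer and maximizer. For a smooth model with one stratum it is the usual critical set.

\begin{theorem}
\label{thm:main}
Let $U\subseteq\R^N$ be open, convex and semialgebraic. Let $\Psi:U\to\R$ be a differentiable convex function with
\begin{align}
\nabla\Psi(\bm u)=\bm R(e^{u_1},\dots,e^{u_N}),\qquad \bm u\in U,
\label{eq:rational}
\end{align}
where $\bm R$ is a real rational map whose denominators do not vanish at these points. Then, for every semialgebraic model, the set
\[
\{\nabla\Psi(\bm g(\bm x)):\bm x\in\Crit(f)\}
\]
is finite, and $\Crit(f)$ is semialgebraic. In particular, for the losses \eqref{eq:losses} and every $\bm y$, the critical points give finitely many fits.
\end{theorem}

Neither compactness nor identifiability is assumed. The theorem applies to logistic and Poisson matrix and tensor factorizations, and to softmax losses of inner products or distances between embedded points. It also applies to networks built from affine layers, ReLU units, max-pooling and skip connections, with weight decay, an $\ell_1$ penalty or no penalty. For these nonsmooth models we obtain the following, where $\partial^\circ$ is the Clarke subdifferential.

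\begin{corollary}
\label{cor:network}
Let $\Psi$ be one of the losses \eqref{eq:losses}, and let $\bm g$ and $h$ be locally Lipschitz and semialgebraic on $\Theta=\R^d$.
\begin{enumerate}
\item[(i)] The points with $\bm 0\in\partial^\circ f(\bm x)$ give finitely many fits.
\item[(ii)] Consider the stochastic subgradient method $\bm x_{k+1}=\bm x_k-\alpha_k(\bm v_k+\bm\xi_k)$, with $\bm v_k\in\partial^\circ f(\bm x_k)$, $\alpha_k\ge0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Assume that, given the past, $\bm\xi_k$ has mean zero and second moment at most $c(\bm x_k)$, where $c$ is bounded on bounded sets. If the iterates are almost surely bounded, then the fit at $\bm x_k$ converges almost surely.
\end{enumerate}
\end{corollary}

Under the assumptions of (ii), \citet{Davis2020} proved convergence of the objective value $f(\bm x_k)$. The corollary gives convergence of every individual fitted mean.

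\begin{corollary}
\label{cor:gaussian}
\begin{enumerate}
\item[(i)] For polynomials $g_1,\dots,g_k$ on $\R^d$ and $a_i>0$, the vector $(g_1,\dots,g_k)$ takes finitely many values on the critical set of $\sum_i a_ie^{g_i}$.
\item[(ii)] For $\beta\neq0$ and $a_{ij}>0$, the energy $\sum_{i<j}a_{ij}\exp(-\beta\|\bm z_i-\bm z_j\|^2/2)$ of $n$ points on the unit sphere of $\R^d$ has finitely many critical configurations up to orthogonal transformations.
\end{enumerate}
\end{corollary}

For a Gaussian mixture with centers $\bm\mu_i$ and covariances $\bm\Sigma_i$, each value in (i) determines the critical point through the linear equation $\sum_i a_ie^{g_i}\bm\Sigma_i^{-1}(\bm x-\bm\mu_i)=\bm 0$. This recovers the theorem of \citet{Okuno2026} and \citet{AmendolaRodriguez2026}. In (ii) the centers themselves move. When $a_{ij}=1$, the critical configurations are the equilibria of the self-attention dynamics of \citet{Geshkovski2025} with identity query, key and value matrices.

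The method also reaches losses that do not satisfy \eqref{eq:rational}. We first treat the other standard links for binary data. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{theorem}
\label{thm:links}
Let $\Psi(\bm u)=-\sum_{i=1}^N\{a_i\log F(u_i)+b_i\log(1-F(u_i))\}$, where $a_i,b_i\ge0$ and $a_i+b_i>0$. The set $\bm g(\Crit(f))$ is finite in each of the following cases:
\begin{enumerate}
\item[(i)] $F(u)=1-\exp(-e^u)$ or $F(u)=1/2+\pi^{-1}\arctan u$, and the model is semialgebraic;
\item[(ii)] $F=\Phi$, and the model is $\R_{\exp}$-definable.
\end{enumerate}
\end{theorem}

Thus, with a probit output, the predictor may contain sigmoid and tanh units and softmax attention layers.

Finally, we decide the question for all the families classified by \citet{Morris1982} and \citet{LetacMora1990}.

\begin{theorem}
\label{thm:families}
Let $A$ be the cumulant function of a nondegenerate natural exponential family on $\R$, and let $J$ be the interior of its natural parameter space. Assume $A''=V(A')$ for a polynomial $V$ of degree at most three, and let $\Psi(\bm u)=\sum_{i=1}^N(A(u_i)-y_iu_i)$ on $J^N$.
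\begin{enumerate}
\item[(i)] If $V$ has a simple complex root, then $\bm g(\Crit(f))$ is finite for every $N$, every $\bm y$ and every semialgebraic model.
\item[(ii)] Otherwise, there is a semialgebraic model with $N=3$ and $h=0$ in which $\bm g$ takes infinitely many values on the global minimizers of $f$ whenever $y_1=y_2=y_3$.
\end{enumerate}
\end{theorem}

In case (ii), $V(\mu)$ is $c$, $c(\mu-a)^2$ or $c(\mu-a)^3$. Up to an affine change of the response, these are the normal, gamma and inverse Gaussian families.

\begin{remark}
\label{rem:ominimal}
The real field with $\exp$, $\arctan$ and $\Phi$ is o-minimal, because these functions are Pfaffian \citep{Wilkie1999}. This gives finitely many connected components of $\Crit(f)$, but it does so for the squared loss as well, and so cannot by itself yield our results. Once finiteness is known for every data set, o-minimality adds uniformity, since a definable family of finite sets has bounded cardinality. For a fixed model and a loss in \eqref{eq:losses}, the number of critical fits is therefore bounded independently of $\bm y$.
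\end{remark}

\begin{remark}
\label{rem:sharp}
Convexity cannot be dropped from Theorem~\ref{thm:main}: take $\Psi=e^{u_1}-e^{u_2}$, $\bm g(x)=(x,x)$ and $h=0$. Nor can the theorem be extended to all $\R_{\exp}$-definable models: take $\Theta$ to be a level curve of a Poisson loss in $\R^2$, with $\bm g$ the inclusion and $h=0$. In particular, Theorem~\ref{thm:main} does not cover hidden sigmoid or softmax units. None of the results concerns predictions at inputs outside the sample.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

As in \citet{Wang2026}, we study an analytic arc of critical points. Instead of comparing transcendence degrees, we differentiate the critical equations in two ways: with respect to the arc parameter, and by an abstract derivation that obeys the chain rule for polynomials but violates it for the exponential. When the two results are compared, everything that depends on the model cancels, and the Hessian of the loss remains.

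\subsection{Reduction to arcs}
\label{sec:arcs}

This subsection and the next apply to the losses of all three theorems. Each of them is real analytic, and its gradient is definable in the structure of Remark~\ref{rem:ominimal}.

It suffices to treat one stratum $S$. Define
\[
\Lambda=\{(\bm x,\bm u,\bm\lambda)\in S\times\R^N\times\R^N:\ \bm u=\bm g(\bm x),\ \bm x\text{ is a critical point of }(h+\bm\lambda^\top\bm g)|_S\}.
\]
This set does not involve $\Psi$. By the chain rule, a point $\bm x\in S$ lies in $\Crit(f)$ exactly when $(\bm x,\bm g(\bm x),\nabla\Psi(\bm g(\bm x)))\in\Lambda$.

For a semialgebraic model, $\Lambda$ is semialgebraic. It is thus a coordinate projection of a zero set
\[
X=\{\bm w\in\R^m:Q(\bm w)=0\},\qquad Q\in\mathcal A:=\R[w_1,\dots,w_m].
\]
For an $\R_{\exp}$-definable model the same holds with $\mathcal A:=\R[w_1,\dots,w_m,e^{w_1},\dots,e^{w_m}]$, by the model completeness theorem of \citet{Wilkie1996}. We regard $\bm x,\bm u,\bm\lambda$ as some of the coordinates of $\bm w$, and set
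\[
C=\{\bm w\in X:\bm\lambda=\nabla\Psi(\bm u)\}.
\]
A \emph{critical arc} is a real-analytic map $\bm\gamma:I\to C$ on an open interval $I$.

The set $C$ is an analytic subset of the open set $\{\bm w:\bm u\in U\}$, and hence a countable union of connected analytic submanifolds \citep{Lojasiewicz1965}. If $\bm\lambda$ is constant along every critical arc, it is constant on each of these manifolds. It then takes countably many values on $C$, and a countable set definable in an o-minimal structure is finite. The same reasoning applies to $\bm u$. We therefore have to prove, along every critical arc, that $\bm\lambda'=\bm 0$ for Theorem~\ref{thm:main}, and that $\bm u'=\bm 0$ for Theorems~\ref{thm:links} and~\ref{thm:families}(i). Here a prime denotes the derivative in $t\in I$.

\subsection{An identity that does not depend on the model}

Fix a critical arc, and view the coordinates as functions of $t$. Let $\mathcal O$ be the ring of complex-valued real-analytic functions on $I$, and $K$ its fraction field. A \emph{derivation} is a $\CC$-linear map $\delta:K\to K$ satisfying the Leibniz rule; no continuity is required. It acts on vectors entrywise. Write $\bm H=\nabla^2\Psi(\bm u)$, so that $\bm\lambda'=\bm H\bm u'$.

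\begin{lemma}
\label{lem:identity}
For a semialgebraic model, every derivation $\delta$ satisfies
\begin{align}
\bm u'^\top(\delta\bm\lambda-\bm H\,\delta\bm u)=0.
\label{eq:key}
\end{align}
For an $\R_{\exp}$-definable model, \eqref{eq:key} holds if $\delta e^v=e^v\delta v$ for all $v\in\mathcal O$.
\end{lemma}

\begin{proof}
We first place a piece of the arc in a manifold contained in $X$, by a standard argument \citep[cf.][]{Wilkie1996}. Let $\mathfrak p\subset\mathcal A$ be the ideal of functions vanishing along $\bm\gamma$. Take $r\ge0$ maximal such that the Jacobian matrix of some $P_1,\dots,P_r\in\mathfrak p$ has an $r\times r$ minor $\Delta\notin\mathfrak p$, with $\Delta=1$ if $r=0$. Renumber the variables so that $\Delta$ uses $w_1,\dots,w_r$, and choose $t_0$ with $\Delta(\bm\gamma(t_0))\ne0$. Near $\bm\gamma(t_0)$, the equations $P_1=\dots=P_r=0$ define an analytic manifold $T$. The vector fields
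\[
D_jG=\det\frac{\partial(P_1,\dots,P_r,G)}{\partial(w_1,\dots,w_r,w_j)},\qquad r<j\le m,
\]
form a basis of its tangent spaces. The ring $\mathcal A$ is closed under partial derivatives, so maximality of $r$ gives $D_j\mathfrak p\subseteq\mathfrak p$. Since $Q\in\mathfrak p$, all iterated derivatives $D_{j_1}\cdots D_{j_l}Q$ vanish at $\bm\gamma(t_0)$. Hence $Q|_T$ vanishes near this point, and after shrinking $T$ we have $T\subseteq X$.

The coordinate map $\bm x:T\to S$ is $C^1$, and the definition of $\Lambda$ gives $\sum_i\lambda_i\,\dd u_i=-\dd(h\circ\bm x)$ on $T$. The analytic one-form on the left is thus exact, and therefore
\begin{align}
\sum_i\dd\lambda_i\wedge\dd u_i=0\qquad\text{on }T.
\label{eq:isotropic}
\end{align}

In both cases of the lemma, $\delta$ obeys the chain rule for the functions in $\mathcal A$. Applying it to $P_j(\bm\gamma)=0$ gives $\nabla P_j(\bm\gamma)^\top\delta\bm\gamma=0$. So, for $t$ near $t_0$ and away from the poles of $\delta\bm\gamma$, the vector $(\delta\bm\gamma)(t)$ lies in the complexified tangent space of $T$ at $\bm\gamma(t)$. The same is true of $\bm\gamma'(t)$. Evaluating \eqref{eq:isotropic} on these two vectors yields
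\[
\bm u'^\top\delta\bm\lambda-\bm\lambda'^\top\delta\bm u=0
\]
near $t_0$, and hence in $K$. As $\bm\lambda'=\bm H\bm u'$ and $\bm H$ is symmetric, this is \eqref{eq:key}.
\end{proof}

\subsection{A derivation that violates the chain rule}

Let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $\CC$; from now on $\dd$ denotes the differential of its de Rham complex. Derivations correspond to $K$-linear maps $\ell:\Omega\to K$ through $\delta a=\ell(\dd a)$. The Lie derivative along $d/dt$ is the additive map $L:\Omega\to\Omega$ with $L(a\,\dd b)=a'\,\dd b+a\,\dd(b')$.

We use two facts that underlie Ax's theorem \citep{Ax1971,Rosenlicht1976}, and recall their proofs. For their use in constructing derivations, see also \citet{Kirby2010}.

\medskip\noindent
(A) \emph{Elements of $\ker L$ that are linearly independent over $\CC$ are linearly independent over $K$. Hence any $\CC$-linear map from a subspace of $\ker L$ to $K$ extends to a $K$-linear map $\Omega\to K$.}

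Indeed, take a shortest $K$-linear relation and normalize one coefficient to $1$. Applying $L$ gives a shorter relation, whose coefficients are the derivatives of the old ones. These must vanish, so the original coefficients lie in $\CC$.

\medskip\noindent
(B) \emph{If $\sum_jc_j\,\dd z_j/z_j=\dd v$ with $c_j\in\CC$, $z_j\in K\setminus\{0\}$ and $v\in K$, then $v\in\CC$.}

The relation holds in some finitely generated subfield $K_0\supseteq\CC$. If $v\notin\CC$, complete it to a transcendence basis $v,s_2,\dots,s_l$ of $K_0$. Then $K_0$ is a function field in one variable over $\CC(s_2,\dots,s_l)$, and $v$ has a pole at one of its places. There the relative differential $\dd v$ has a pole of order at least two, whereas each $\dd z_j/z_j$ has at most a simple pole. This is a contradiction.

\medskip
For $v\in\mathcal O$, put $\omega_v=e^{-v}\dd(e^v)-\dd v\in\Omega$, and let $E$ be the $\CC$-span of all these forms. Since $L(\dd z/z)=\dd(z'/z)$, we have $L\omega_v=0$. Moreover, by (B),
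\begin{align}
\sum_jc_j\omega_{v_j}=0\ \text{ with }c_j\in\CC
\qquad\Longrightarrow\qquad
\sum_jc_jv_j'=0.
\label{eq:relation}
\end{align}

\begin{lemma}
\label{lem:twisted}
There is a derivation $\delta$ such that $\delta e^v=e^v(\delta v+v')$ for all $v\in\mathcal O$.
\end{lemma}

\begin{proof}
By \eqref{eq:relation}, the rule $\omega_v\mapsto v'$ defines a $\CC$-linear map $E\to K$. By (A), it extends to a $K$-linear map on $\Omega$. The corresponding derivation satisfies $e^{-v}\delta e^v-\delta v=v'$.
\end{proof}

\subsection{Completion of the proof}

Take $\delta$ from Lemma~\ref{lem:twisted}, and put $z_j=e^{u_j}$. By \eqref{eq:rational}, we have $\lambda_i=R_i(\bm z)$ and $H_{ij}=z_j\,\partial R_i/\partial z_j$. Consequently,
\[
\delta\lambda_i=\sum_j\frac{\partial R_i}{\partial z_j}\,\delta z_j=\sum_jH_{ij}(\delta u_j+u_j'),
\]
and \eqref{eq:key} becomes
\[
\bm u'^\top\bm H\bm u'=0.
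\]
At each $t$, the vector $\bm u'$ is real and $\bm H$ is positive semidefinite. Hence $\bm\lambda'=\bm H\bm u'=\bm 0$, and finiteness follows from Section~\ref{sec:arcs}.

For each of the finitely many values $\bm\lambda$, the set $U_{\bm\lambda}=\{\bm u\in U:\nabla\Psi(\bm u)=\bm\lambda\}$ consists of the minimizers of a convex function. It is therefore convex, and has interior points in its affine hull. By analyticity it equals the intersection of that hull with $U$, so it is semialgebraic. Thus $\Crit(f)\cap S$ is the finite union of the semialgebraic sets $\{\bm x:(\bm x,\bm g(\bm x),\bm\lambda)\in\Lambda,\ \bm g(\bm x)\in U_{\bm\lambda}\}$.
\qed

\section{Proofs of Theorems~\ref{thm:links} and~\ref{thm:families}}

In both theorems $\bm H$ is diagonal. For each finiteness statement we find a derivation to which Lemma~\ref{lem:identity} applies and for which
\begin{align}
\delta\lambda_i-H_{ii}\,\delta u_i=B_i\,u_i',\qquad i=1,\dots,N,
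\label{eq:defect}
\end{align}
where the functions $B_i$ are all positive or all negative. Then \eqref{eq:key} reads $\sum_iB_i(u_i')^2=0$. So $\bm u'=\bm 0$, as Section~\ref{sec:arcs} requires.

\subsection{A derivation for the normal distribution function}

For the probit link we need a derivation that respects the exponential and violates the chain rule for $\Phi$. The last step of its construction is a version of Liouville's classical argument that $\Phi$ is not elementary.

\begin{lemma}
\label{lem:probit}
There is a derivation $\delta$ such that $\delta e^v=e^v\delta v$ for all $v\in\mathcal O$, and $\delta\Phi(u)=\phi(u)(\delta u+u')$ for all real-valued $u\in\mathcal O$.
\end{lemma}

\begin{proof}
For real-valued $u\in\mathcal O$, write $p=\phi(u)$ and $P=\Phi(u)$, and define
\[
\theta_u=\frac{\dd p}{p}+u\,\dd u=\omega_{-u^2/2}\in E,
\qquad
\sigma_u=\dd P-p\,\dd u-P\theta_u.
\]
Using $P'=pu'$, $p'=-puu'$, $L\theta_u=0$ and $\dd\theta_u=0$, we obtain
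\[
L\sigma_u=u'\,\dd p+puu'\,\dd u-pu'\theta_u=0,
\qquad
\dd\sigma_u=-\dd p\wedge\dd u-\dd P\wedge\theta_u=\theta_u\wedge\sigma_u.
\]
The required derivation corresponds to a $K$-linear map that vanishes on $E$ and sends each $\sigma_u$ to $pu'$. By (A), it exists provided that, for all real-valued $u_1,\dots,u_r\in\mathcal O$ and all $c_i\in\CC$,
\begin{align}
\omega:=\sum_{i=1}^rc_i\sigma_i\in E
\qquad\Longrightarrow\qquad
\sum_{i=1}^rc_ip_iu_i'=0,
\label{eq:probitrelation}
\end{align}
where the index $i$ refers to $u_i$. Every linear relation is a combination of minimal ones. We may thus assume that all $c_i\ne0$ and that $\sigma_2,\dots,\sigma_r$ are $\CC$-linearly independent modulo $E$. By (A), they are then $K$-linearly independent modulo the $K$-span of $E$.

The forms in $E$ are closed, so
\[
0=\dd\omega=\sum_{i=1}^rc_i\,\theta_i\wedge\sigma_i
=\theta_1\wedge\omega+\sum_{i=2}^rc_i(\theta_i-\theta_1)\wedge\sigma_i.
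\]
Since $\omega$ and all $\theta_i$ lie in $E$, the independence of $\sigma_2,\dots,\sigma_r$ forces $\theta_i=\theta_1$ for all $i$, and $\theta_1\wedge\omega=0$. Put $s=u_1^2/2$. By \eqref{eq:relation}, there are real constants $s_i$ with $u_i^2=2(s-s_i)$, and hence $p_i=e^{s_i}p_1$.

If $s$ is constant, all $u_i$ are constant and \eqref{eq:probitrelation} holds. Otherwise $\theta_1\ne0$ by \eqref{eq:relation}, and (A) gives $\omega=\kappa\theta_1$ with $\kappa\in\CC$. Define
\[
M=\frac{\kappa+\sum_ic_iP_i}{p_1},
\qquad
q=\sum_i\frac{c_ie^{s_i}}{u_i}.
\]
As $\dd u_i=\dd s/u_i$ and $\theta_1=\dd p_1/p_1+\dd s$, we get
\[
0=\omega-\kappa\theta_1=\dd(p_1M)-p_1q\,\dd s-p_1M\theta_1=p_1\{\dd M-(M+q)\,\dd s\}.
\]
Thus $\dd M$ and $\dd s$ are linearly dependent in $\Omega$, which means that $M$ is algebraic over $\CC(s)$. The $u_i$ are algebraic over $\CC(s)$ too. On the compact Riemann surface of $\CC(s,u_1,\dots,u_r,M)$ we have
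\[
\frac{\dd M}{\dd s}-M=q.
\]

We compare Puiseux expansions. Over a finite point $s=a$, we have $q=O(|s-a|^{-1/2})$. If $M$ had leading exponent $\nu<0$ there, the left side would have leading exponent $\nu-1<-1$. So $M$ has no pole over a finite point. Over $s=\infty$, we have $q\to0$ and $\dd M/\dd s=O(|M/s|)$, so $M\to0$. Hence $M$ is holomorphic everywhere and has a zero. It follows that $M=0$, and then $q=0$. Finally, $\sum_ic_ip_iu_i'=p_1qs'=0$, which proves \eqref{eq:probitrelation}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:links}}

We drop the index $i$, and write $H$ for $H_{ii}$. Let $P=F(u)$, and let $p>0$ be the density of $F$ at $u$. Then
\[
\lambda=-\frac{ap}{P}+\frac{bp}{1-P}.
\]
Suppose that $\delta$ obeys the chain rule for $p$ as a function of $u$, while $\delta P=p(\delta u+\epsilon u')$ for a constant $\epsilon$. Then \eqref{eq:defect} holds with
\[
B=\epsilon\,p^2\Bigl(\frac{a}{P^2}+\frac{b}{(1-P)^2}\Bigr).
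\]

For $F=\Phi$, the derivation of Lemma~\ref{lem:probit} has these properties with $\epsilon=1$. It respects the exponential, so Lemma~\ref{lem:identity} applies to every $\R_{\exp}$-definable model. This proves (ii).

For (i), take $\delta$ from Lemma~\ref{lem:twisted}. In the Cauchy case $p$ is rational in $u$. With $v=\arctan u$, the function $u=\tan v$ is rational in $e^{\sqrt{-1}\,v}$, and so $\delta u=(1+u^2)(\delta v+v')$. Hence $\delta P=p(\delta u-u')$, and $\epsilon=-1$.

For $F(u)=1-\exp(-e^u)$, put $Z=e^u$ and $Y=e^Z$. Then
\[
\lambda=-\frac{aZ}{Y-1}+bZ,\qquad
\delta Z=Z(\delta u+u'),\qquad
\delta Y=YZ(\delta u+2u').
\]
Therefore \eqref{eq:defect} holds with $B=H+aZ^2Y/(Y-1)^2$. Since $Z/(e^Z-1)$ is decreasing in $Z>0$, we have $H\ge bZ$, and so $B>0$.
\qed

\subsection{Proof of Theorem~\ref{thm:families}}

(i) Put $\mu=A'(u)$, so that $\lambda=\mu-y$ and $H=V(\mu)$. Partial fractions give
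\[
\frac1{V(\mu)}=\frac{dG}{d\mu}+\rho(\mu),
\qquad
\rho(\mu)=\sum_{V(a)=0}\frac{c_a}{\mu-a},
\]
with $G$ rational and $c_a\in\CC$. No root of $V$ lies in the interval $A'(J)$, because $V>0$ there. Along the arc we can thus choose logarithms in $\mathcal O$ and write
\[
u=G(\mu)+\sum_ac_a\log(\mu-a)+\text{constant}.
\]
In real form, this expresses the inverse of $A'$ through rational functions, $\log$ and $\arctan$, which gives the definability used in Section~\ref{sec:arcs}.

The derivation of Lemma~\ref{lem:twisted} satisfies $\delta\log z=(\delta z-z')/z$ for nowhere vanishing $z\in\mathcal O$. Hence $\delta u=\delta\mu/V(\mu)-\rho(\mu)\mu'$. As $\mu'=V(\mu)u'$, equation \eqref{eq:defect} holds with $B=V(\mu)^2\rho(\mu)$.

If all roots of $V$ are simple, then $\rho=1/V$. In the only remaining case, $V=c(\mu-a)^2(\mu-b)$ with real $a\ne b$, and
\[
\rho(\mu)=\frac1{c(b-a)(\mu-a)(\mu-b)}.
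\]
In both cases $\rho$ has a constant nonzero sign on $A'(J)$, as required.

(ii) Integrating $A''=V(A')$ shows that, up to an affine function, $A(u)$ is a constant multiple of $u^2$, $\log|u-u_*|$ or $|u-u_*|^{1/2}$, with $u_*\notin J$. Fix $u_0\in J$, and put
\[
\Theta=\Bigl\{\bm u\in J^3:\ \sum_{i=1}^3u_i=3u_0,\quad \sum_{i=1}^3A(u_i)=3A(u_0)+\varepsilon\Bigr\}.
\]
This set is semialgebraic; in the logarithmic case, the second equation fixes $\prod_i|u_i-u_*|$. By strict convexity of $A$, it is a closed curve for small $\varepsilon>0$. Let $\bm g$ be the inclusion. If $y_1=y_2=y_3$, then $f$ is constant on $\Theta$, and every point of $\Theta$ is a global minimizer.
\qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
(i) We use the projection formula of \citet{Bolte2007}. For a locally Lipschitz semialgebraic function on $\R^d$, it provides a finite partition into semialgebraic $C^1$ manifolds with the following property: the function is $C^1$ on each of them, and every Clarke subgradient projects on the tangent space to the gradient of the restriction. This property survives refinement, so one partition serves for $g_1,\dots,g_N$ and $h$ simultaneously. The chain rule of \citet[Theorem~2.3.9]{Clarke1983} gives
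\[
\partial^\circ f(\bm x)\subseteq\partial^\circ h(\bm x)+\sum_i\frac{\partial\Psi}{\partial u_i}(\bm g(\bm x))\,\partial^\circ g_i(\bm x).
\]
Projecting on the tangent space of the stratum shows that $\bm 0\in\partial^\circ f(\bm x)$ implies $\bm x\in\Crit(f)$. Theorem~\ref{thm:main} now applies.

(ii) The function $f$ is locally Lipschitz and $\R_{\exp}$-definable. For such a function and under the stated assumptions, \citet{Davis2020} show that almost surely every accumulation point $\bm x$ of the iterates satisfies $\bm 0\in\partial^\circ f(\bm x)$. Also, almost surely, the $\bm v_k$ are bounded and $\sum_k\alpha_k^2\|\bm\xi_k\|^2<\infty$, the latter because the series of conditional expectations converges. Thus $\bm x_{k+1}-\bm x_k\to\bm 0$. The accumulation points of a bounded sequence with this property form a compact connected set. The fit is continuous and, by (i), takes finitely many values on this set. It is therefore constant there, and the fits of the iterates converge.
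\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
For (i), apply Theorem~\ref{thm:main} to $\Psi(\bm u)=\sum_ia_ie^{u_i}$, whose gradient is injective. For (ii), use the same loss, indexed by pairs, with $g_{ij}=\beta(\bm z_i^\top\bm z_j-1)$ on the product of $n$ spheres. The critical configurations then have finitely many Gram matrices, and a Gram matrix determines a configuration up to an orthogonal transformation.
\end{proof}

\section{Conclusion}

A semialgebraic logistic, softmax or Poisson model has finitely many critical fits on every sample, although the corresponding statement for least squares is false. The finiteness theorem for Gaussian mixtures follows from the same result, and the ridgeline formula is needed only to pass from the component values to the point. We have not estimated the number of fits. It also remains open which architectures with hidden softmax units and a softmax output have finitely many critical fits.

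\section*{Declaration of AI use}
The proofs and the text of this paper were produced by an AI system.

\end{document}
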